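# Inverting Random Generative Models: Easy Above the Injectivity Threshold, NP-hard Below It

Claude

*Autonomous unpublished manuscript*

## Abstract

To invert a generative model is to find the latent code whose output is closest to a given image. This problem is known to be NP-hard for specially designed ReLU networks, and the standard route to efficient algorithms is to assume random weights and expanding layers. We determine how much expansion is needed for such a network to be efficiently invertible on every image.

The answer is the injectivity threshold $\alpha_*\approx 6.7$ of a Gaussian ReLU layer. If each layer expands by a factor above $\alpha_*$, layer-wise linear programming finds a code whose $\ell_1$ or $\ell_2$ error is within a constant factor of the optimum. If the factor lies between $2$ and $\alpha_*$, then for almost every Gaussian network with latent dimension $k$, even a $2^{(\log k)^{0.99}}$-approximation is NP-hard under non-uniform reductions. Exact Euclidean projection onto the range is NP-hard in the same sense at every expansion factor above $2$. The results hold at every fixed depth. The lower bounds allow unlimited preprocessing of the network, and the hard images have $O(\log k)$ bits per pixel.

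## 1 Introduction

A generator $G:\mathbb R^k\to\mathbb R^n$ describes images by short latent codes, which makes it a useful prior for denoising, compression and compressed sensing [2]. The basic computational task is to *invert* it: given an image $x$, solve
$$\mathrm{OPT}_p(x)=\min_z\|x-G(z)\|_p .\tag{1}$$
Problem (1) is also a subroutine for general linear inverse problems. For example, the projected gradient method of Shah and Hegde [19] solves it once per iteration, on an image that depends on the network.

Lei, Jalal, Dhillon and Dimakis [15] proved two contrasting results about (1). It is NP-hard when the weights are designed to encode a formula. But when the weights are Gaussian and each layer expands by a factor of $2.1$, a code chosen before the weights are drawn can be recovered one layer at a time. Their noisy guarantees apply when the true code activates enough neurons in every layer.

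Other work falls on the same two sides. Gradient methods succeed on random networks with logarithmic expansion [12, 13], with a large constant expansion depending on the depth [5], or with layers much wider than the latent dimension [4, 14]. For one Gaussian layer with enough rows, a convex surrogate gives a constant-factor approximation [1, 6]. On the negative side, a single designed layer is hard to invert within an almost polynomial factor [11], and verification stays hard when designed weights are perturbed [21]. For Gaussian rows, a cryptographic assumption rules out ReLU regression with very small additive error [7].

In applications the generator is fixed and only the image varies. A reduction that designs the weights says nothing about this situation. This raises the question of whether a typical expansive generator has an efficient inverter that works on all images.

**Our Contributions:** We show that the answer changes at the expansion factor $\alpha_*$ where a Gaussian ReLU layer becomes injective.

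Above $\alpha_*$, a modification of the linear programs of [15] solves (1) within a constant factor, for all images and every $p\in[1,2]$. No bound on the noise is needed.

Below $\alpha_*$, almost every generator is NP-hard to invert, even within an almost polynomial factor. This includes the networks with expansion $2.1$ studied in [15]. The weights are left untouched, and the whole hard instance is written into the image. So, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, layer-wise inversion has the best possible expansion threshold among all efficient methods, trained encoders included. The statement has the same form as Sly's theorem for the hard-core model [20], where a uniqueness threshold also separates polynomial time from NP-hardness.

Finally, exact Euclidean projection is NP-hard for almost every expansive generator, on both sides of the threshold.

The main tool for the lower bounds is that a Gaussian matrix contains an accurate copy of any prescribed small matrix, which appears when a suitable set of neurons is held fixed.

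## 2 Setup

We consider generators
$$G=\phi_d\circ\cdots\circ\phi_1,\qquad \phi_i(a)=\mathrm{ReLU}(W_ia),\qquad W_i\in\mathbb R^{n_i\times n_{i-1}},$$
with $n_0=k$ and $n_d=n$. As in the noisy analysis of [15], there are no biases.

**Assumption 1.** The weights are independent, and those of $W_i$ are $\mathcal N(0,1/n_i)$. The depth $d$ is a constant, $n\le k^{O(1)}$, and $n_i\ge c_0n_{i-1}$ for a constant $c_0>2$.

We write $w_j$ for the $j$-th row of $W$ and $W_I$ for the submatrix with rows in $I$. Row $j$ is *active* at $z$ if $w_j^\top z>0$. Unmarked norms are Euclidean or spectral, $\|\cdot\|_{\max}$ is the largest absolute entry, and $s_{\min}$ is the smallest singular value. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $k\to\infty$.

**Inverters.** An image has *precision $b$* if its entries are multiples of $2^{-b}$ in $[-2^b,2^b]$. A *$K$-inverter* for $G$ in $\ell_p$ maps every image of precision $b$ to a rational code $z$ with
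$$\|x-G(z)\|_p\le K\cdot\mathrm{OPT}_p(x)+2^{-b}.$$
In the lower bounds, an inverter is a Boolean circuit that may depend on $G$ in any way.

**Definition 1.** $K$-inversion is *NP-hard for almost every generator* if there are a constant $a>0$ and a precision $b=O(\log k)$ such that w.h.p. $G$ has the following property. Any $K$-inverter for $G$ of size $\sigma$ yields a circuit of size $\mathrm{poly}(k,\sigma)$ that decides SAT on all formulas of length $\lfloor k^a\rfloor$.

In this case, if even one percent of generators had polynomial-size $K$-inverters for all large $k$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.

**The threshold.** For $W\in\mathbb R^{n\times k}$, let $\mathrm{act}(W)$ be the least number of active rows over all $z\neq0$. For Gaussian $W$, the probability that $\mathrm{ReLU}(W\cdot)$ is injective equals $\mathbb P(\mathrm{act}(W)\ge k)$; see [18] and [17, Proposition 1.1].

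**Fact 1** (Xie [23]). There is a constant $\alpha_*$ such that, when $n/k\to\alpha$, the probability $\mathbb P(\mathrm{act}(W)\ge k)$ tends to $0$ if $\alpha<\alpha_*$ and to $1$ if $\alpha>\alpha_*$.

It is known that $3.3\le\alpha_*\le7.7$ [17, Theorems 1.3 and 1.8], and the numerical value obtained in [17] is $6.698$. Our proofs use only the two limits in Fact 1 and the bound $\alpha_*\ge 3.3$.

## 3 Invertibility Above the Threshold

We state the results in this section and the next. The proofs are in the Appendix.

### 3.1 Inverting a Single Layer

The following program adds the $\ell_1$ slack variables of [15] to the $\ell_\infty$ constraints of the same paper. Small errors cost nothing, and a few large errors have limited influence.

> **Algorithm 1 (one layer).** Input: $x\in\mathbb R^n$, weights $W$, tolerance $\tau>0$.
>
> Replace $x$ by $\mathrm{ReLU}(x)$ and put $\theta=\tau/\sqrt n$. Return $z$ from an optimal solution of
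> $$\min_{z,\;s\ge0}\ \sum_js_j\quad\text{s.t.}\quad\begin{cases}w_j^\top z\le x_j+\theta+s_j&\text{for all }j,\\ w_j^\top z\ge x_j-\theta-s_j&\text{if }x_j>\theta.\end{cases}$$

For $\kappa\in(0,1]$, call the layer $\phi=\mathrm{ReLU}(W\cdot)$ *$\kappa$-separating* if $\|W\|\le3$ and, for all $z,z'$, at least $\kappa n$ coordinates satisfy
$$|\phi(z)_j-\phi(z')_j|\ge\kappa\|z-z'\|/\sqrt n .$$

**Lemma 1 (Inversion of a Separating Layer).** Let $\phi$ be $\kappa$-separating and put $\beta=\kappa^4/576$. Suppose that $|x_j-\phi(z^*)_j|>\tau/\sqrt n$ for at most $\beta n$ coordinates. Then Algorithm 1 returns $z$ with $\|z-z^*\|\le4\tau/\kappa$.

### 3.2 Inverting a Deep Network

We show in the Appendix that a Gaussian layer with expansion at least $\alpha>\alpha_*$ is w.h.p. $\kappa$-separating, for a constant $\kappa=\kappa(\alpha)$. Put $\lambda=4/(\kappa\sqrt\beta)$.

> **Algorithm 2 (all layers).** Input: an image $x$ of precision $b$.
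>
> For each $\tau=2^t$ with integer $|t|\le b+O(\log n)$, set $z_d=x$. For $i=d,\dots,1$, let $z_{i-1}$ be the output of Algorithm 1 on $(z_i,W_i,\lambda^{d-i}\tau)$. Among the resulting codes $z_0$, return one that minimizes $\|x-G(z_0)\|_p$.

**Theorem 1 (Constant-Factor Inversion).** Let Assumption 1 hold with $n_i\ge\alpha n_{i-1}$ for all $i$, where $\alpha>\alpha_*$ is a constant. Let $p\in[1,2]$. Then w.h.p. Algorithm 2 is a $C^d$-inverter in $\ell_p$ at every precision $b$, where $C$ depends only on $\alpha$. It runs in time $\mathrm{poly}(n,b)$.

## 4 Hardness for Almost Every Network

### 4.1 Small Matrices Inside a Gaussian Matrix

Holding the values of a set $T$ of neurons fixed confines the code to a translate of $\ker W_T$. There are exponentially many choices of $T$. The next lemma shows that for one of them, a given set $S$ of other neurons acts on this kernel in a prescribed way.

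**Lemma 2 (Prescribed Minors).** Let $1\le r,s\le q$, $D\ge q^{12}$ and $M\in[-1,1]^{s\times r}$. Let $\Gamma$ be a standard Gaussian matrix with $L=2(D-r)+s$ rows and $D$ columns, and let $S$ index its last $s$ rows. With probability $1-o(1)$ as $q\to\infty$, there are a set $T$ of $D-r$ rows outside $S$ and a matrix $U\in\mathbb R^{D\times r}$ with orthonormal columns such that
$$\Gamma_TU=0,\qquad s_{\min}(\Gamma_T)\ge D^{-2},\qquad\|\Gamma_SU-M\|_{\max}\le2^{-q}.$$

This is a matrix counterpart of the fact that random subset sums approximate a given target exponentially well [16]. We apply it to one matrix $M$ that lists every constraint a reduction might need. The image then selects among these constraints. Such universal instances go back to Bruck and Naor's work on decoding with preprocessing [3].

### 4.2 Approximate Inversion Below the Threshold

**Theorem 2 (Hardness of Approximate Inversion).** Let Assumption 1 hold with $n_1\le\alpha k$ for a constant $\alpha<\alpha_*$. Fix $p\in[1,2]$ and $\gamma\in(0,1)$. Then $2^{(\log k)^{1-\gamma}}$-inversion in $\ell_p$ is NP-hard for almost every generator.

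Below the threshold, some codes activate fewer than $k$ neurons of the first layer. The preimage of such an activation vector is a polyhedron of positive dimension. Lemma 2 lets us shape it into the linear relaxation of any small monotone formula. Asking an inactive neuron for a tiny positive value then charges a fixed price unless the code reaches the corresponding facet. Minimizing the total price amounts to finding a satisfying assignment with the fewest true variables. This last encoding is adapted from Goel, Klivans, Manurangsi and Reichman [11], who used it with designed weights.

Theorems 1 and 2 together give our main result.

**Corollary 1 (Computational Threshold).** Fix $d\ge1$, $p\in[1,2]$ and $c>2$, and let $G$ be Gaussian with $n_i=\lceil c\,n_{i-1}\rceil$.

1. If $c>\alpha_*$, then w.h.p. problem (1) can be approximated within a constant factor in polynomial time, on all images.
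2. If $c<\alpha_*$, then approximating (1) within $2^{(\log k)^{1-\gamma}}$ is NP-hard for almost every generator, for each $\gamma\in(0,1)$.

**Remark 1.** Theorem 2 is consistent with the recovery theorem of [15] at $c=2.1$. There the code is fixed before the weights are drawn. Here the image is chosen afterwards, and it lies slightly off the range.

**Remark 2.** Randomized inverters are also ruled out: repeat, keep the best output, and fix the coins. This has a consequence for compressed sensing. Bora et al. [2] show that minimizing the measurement error returns a code within a constant factor of $\mathrm{OPT}_2(x)$. An efficient decoder returning such a code, composed with the random measurements, would be a randomized inverter. So below $\alpha_*$ this guarantee is NP-hard to attain with any polynomial number of measurements.

### 4.3 Exact Inversion at Every Expansion

More expansion makes approximation easy, but it does not make exact projection easy.

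**Theorem 3 (Hardness of Projection).** Under Assumption 1 there is a constant $C$ such that $(1+k^{-C})$-inversion in $\ell_2$ is NP-hard for almost every generator.

The theorem covers logarithmic and polynomial expansion, and hence the Gaussian models of [5, 12, 13] at fixed depth and polynomial width.

## 5 Conclusion

For Gaussian ReLU generators with a common expansion factor, injectivity of the layers marks the boundary of efficient approximate inversion. Above it, linear programs applied one layer at a time achieve a constant factor. Below it, almost every network has images that are NP-hard to invert even very roughly. Our results do not cover the critical value $c=\alpha_*$, the $\ell_\infty$ problem for two or more layers, or images that lie exactly in the range but depend on the weights.

## Appendix A: Theoretical Analysis

Throughout, $k$ is sufficiently large. The letters $c,C$ denote positive constants, and "poly" denotes a quantity $k^{O(1)}$ that does not depend on the instance being encoded.

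### A.1 Properties of Gaussian Layers

We use two elementary facts. First, a standard Gaussian matrix with dimensions $N\ge N'$ satisfies
$$\mathbb P(s_{\min}\le t)\le N'\,(t\sqrt{N'})^{\,N-N'+1}.\tag{2}$$
Indeed, view it as $N'$ vectors in $\mathbb R^N$. If $s_{\min}\le t$, one of them is within $t\sqrt{N'}$ of the span of the others. That distance is the norm of $N-N'+1$ independent standard normals.

Second, call a matrix *tame* if its rows are linearly independent and its singular values lie between $1/\mathrm{poly}$ and $\mathrm{poly}$. Suppose $B$ is tame, $\|B'\|\le\mathrm{poly}$, and the restriction of $B'$ to $\ker B$ is tame. Then $B$ stacked on $B'$ is tame: to solve a system, solve its first block and correct the solution inside $\ker B$. We call this *stacking*.

**Lemma 3.** For each $\varepsilon\in(0,1)$ there is $\zeta>0$ with the following property. If $n\ge k$ and $W\in\mathbb R^{n\times k}$ has independent $\mathcal N(0,1/n)$ entries, then w.h.p. $\|W\|\le3$ and, for every unit $v$, fewer than $k+\varepsilon n$ rows satisfy $|w_j^\top v|\le\zeta/\sqrt n$.

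*Proof.* The norm bound is standard. Take a $\delta$-net of the sphere of size at most $(3/\delta)^k$, with $\delta=\zeta\sqrt\varepsilon/5$. Moving $v$ to its net point changes at most $9\delta^2n/\zeta^2<\varepsilon n/2$ inner products by more than $\zeta/\sqrt n$. So a violating $v$ gives a net point $v'$ with $|w_j^\top v'|\le2\zeta/\sqrt n$ for at least $k+\varepsilon n/2$ rows. The probability that such a net point exists is at most
$$(3/\delta)^k\,2^n\,(2\zeta)^{k+\varepsilon n/2}=(30/\sqrt\varepsilon)^k\,2^n\,(2\zeta)^{\varepsilon n/2}.$$
This is at most $e^{-n}$ for small $\zeta$. ∎

**Lemma 4.** For each $\alpha\ne\alpha_*$ there is $\varepsilon>0$ such that, for Gaussian $W\in\mathbb R^{n\times k}$, the following hold w.h.p.

1. If $\alpha>\alpha_*$ and $n\ge\alpha k$, then $\mathrm{act}(W)\ge k+2\varepsilon n$.
2. If $\alpha<\alpha_*$ and $k\le n\le\alpha k$, then $\mathrm{act}(W)\le(1-\varepsilon)k$.

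*Proof.* For fixed $k$, let $\mu(n)=\mathbb E\,\mathrm{act}(W)$. Changing one row changes $\mathrm{act}(W)$ by at most one. By McDiarmid's inequality, $\mathrm{act}(W)=\mu(n)+o(n)$ w.h.p. Keeping a minimizing $z$ and passing to a uniformly random subset of the rows shows that $\mu(n)/n$ is nondecreasing in $n$.

Choose $\alpha'$ strictly between $\alpha$ and $\alpha_*$, and put $n'=\lfloor\alpha'k\rfloor$. In case 1, Fact 1 and concentration give $\mu(n')\ge k-o(k)$. Hence $\mu(n)\ge n/\alpha'-o(n)$, while $k\le n/\alpha$. In case 2 they give $\mu(n')\le k+o(k)$, and hence $\mu(n)\le(\alpha/\alpha')k+o(k)$. ∎

The next lemma carries hardness from the first layer to the whole network. Write $H=\phi_d\circ\cdots\circ\phi_2$.

**Lemma 5.** Let Assumption 1 hold with $d\ge2$, and let $h_0\neq0$ be independent of $W_2,\dots,W_d$. W.h.p. there is a matrix $J$ such that, with $R_0=k^{-C}\|h_0\|$:

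1. $H(h)=Jh$ whenever $\|h-h_0\|\le R_0$;
2. $\|H(h)-H(h_0)\|\ge c\min\{\|h-h_0\|,R_0\}$ for all $h$;
3. $c\|v\|\le n^{1/2-1/p}\|Jv\|_p\le3^d\|v\|$ for all $v$ and all $p\in[1,2]$.

*Proof.* Consider layer $i\ge2$, and let $a\ne0$ be its input when $H$ is evaluated at $h_0$. This input is independent of $W_i$. So w.h.p. every pre-activation has absolute value at least $\|a\|n_i^{-2}$, and the active set $A$ has at least $n_{i-1}+2\varepsilon n_i$ elements, where $\varepsilon=(1/2-1/c_0)/3$.

By Lemma 3, for each $v$ at least $\varepsilon n_i$ rows in $A$ satisfy $|w_j^\top v|\ge\zeta\|v\|/\sqrt{n_i}$. Therefore
$$\varepsilon\zeta\|v\|\le n_i^{1/2-1/p}\|(W_i)_Av\|_p\le3\|v\| .$$
In particular $\|\phi_i(a)\|\ge\varepsilon\zeta\|a\|$.

The layer is linear within distance $\|a\|n_i^{-2}/3$ of $a$. At any other input $a'$, either all rows of $A$ are active or one of them has switched off. Hence
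$$\|\phi_i(a')-\phi_i(a)\|\ge\min\{\varepsilon\zeta\|a'-a\|,\ \|a\|n_i^{-2}\}.\tag{3}$$
Compose these bounds over the constantly many layers, using exponent $2$ in all but the last. ∎

For $d=1$ we take $H=J=I$. Parts 1 and 2 are then trivial, and part 3 holds for $p=2$.

### A.2 Proof of Constant-Factor Inversion

*Proof of Lemma 1.* Replacing $x$ by $\mathrm{ReLU}(x)$ does not increase any coordinate error. The program minimizes the convex function
$$\Phi(z)=\sum_j\mathrm{dist}(w_j^\top z,I_j),\qquad I_j=\{t:|\mathrm{ReLU}(t)-x_j|\le\theta\},$$
where each $I_j$ is an interval. Let $B$ be the set of exceptional coordinates. At $z^*$, all terms outside $B$ vanish.

Let $\|z-z^*\|=4\tau/\kappa$. At least $(\kappa-\beta)n\ge\kappa n/2$ coordinates outside $B$ satisfy $|\phi(z)_j-\phi(z^*)_j|\ge4\theta$. For each of them $|\phi(z)_j-x_j|\ge3\theta$, so its term is at least $2\theta$. Together they contribute at least $\kappa\tau\sqrt n$. The terms in $B$ decrease in total by at most
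$$\|W_B(z-z^*)\|_1\le\sqrt{\beta n}\cdot12\tau/\kappa=\kappa\tau\sqrt n/2 .$$
Thus $\Phi(z)\ge\Phi(z^*)+\kappa\tau\sqrt n/2$ on this sphere. By convexity, every minimizer lies inside it. ∎

*Proof of Theorem 1.* We first check that each layer is separating, using a midpoint argument as in [9]. Write its dimensions as $n\times k$. Given $z\ne z'$, Lemma 4 provides at least $k+2\varepsilon n$ rows with $w_j^\top(z+z')\ge0$. Each of them satisfies
$$|\phi(z)_j-\phi(z')_j|\ge|w_j^\top(z-z')|/2 .$$
By Lemma 3, the right side is at least $\zeta\|z-z'\|/(2\sqrt n)$ for at least $\varepsilon n$ of these rows. So we may take $\kappa=\min\{\varepsilon,\zeta/2\}$.

Now let $z^*$ attain (1), and let $z_i^*$ be its activations. Put $\tau_*=\beta^{-1}n^{1/2-1/p}\,\mathrm{OPT}_p(x)$. If $\tau\ge\tau_*$, Markov's inequality verifies the hypothesis of Lemma 1 for the last layer. Hence $\|z_{d-1}-z_{d-1}^*\|\le4\tau/\kappa$.

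By Markov's inequality again, at most $\beta n_{d-1}$ coordinates of this error exceed $\lambda\tau/\sqrt{n_{d-1}}$. This is the hypothesis for the preceding layer. By induction $\|z_0-z^*\|\le\lambda^d\tau$, and so
$$\|x-G(z_0)\|_p\le\mathrm{OPT}_p(x)+n^{1/p-1/2}(3\lambda)^d\tau .$$
Since $\tau_*\le\beta^{-1}\sqrt n\,2^b$, either the grid contains a value in $[\tau_*,2\tau_*]$ or its smallest value exceeds $\tau_*$. The smallest value makes the last term at most $2^{-b-1}$. The best residual is therefore at most
$$\big(1+2(3\lambda)^d/\beta\big)\,\mathrm{OPT}_p(x)+2^{-b-1}.$$

Finally, separation with $z'=0$ gives $\|z_i^*\|\le2^b\,\mathrm{poly}$. So the margin in the proof of Lemma 1 survives truncating the weights to $O(b+\log n)$ bits. The same accuracy suffices to compare residuals within $2^{-b-1}$. The algorithm thus solves polynomially many rational linear programs of polynomial size. ∎

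### A.3 Proof of the Minor Lemma

*Proof of Lemma 2.* Put $D'=D-r$ and split the first $2D'$ rows into pairs. Choose $N=\lceil e^{2q^3}\rceil$ sets $T_1,\dots,T_N$, each containing one row from every pair, such that $|T_a\setminus T_b|\ge D'/4$ for $a\neq b$. Such sets exist, because a random choice fails with probability at most $N^2e^{-D'/8}<1$. Let $U_a$ be a uniformly random orthonormal basis of $\ker\Gamma_{T_a}$.

*The kernels are nearly orthogonal.* Let $j=|T_a\setminus T_b|\ge q^{12}/5$. Condition on the rows common to $T_a$ and $T_b$. Their kernel has dimension $r+j$, and $U_a,U_b$ are independent uniform frames in it. Each entry of $U_a^\top U_b$ therefore exceeds $q^{-4}$ in absolute value with probability at most
$$2e^{-jq^{-8}/2}\le2e^{-q^4/10}.$$
A union bound shows that, with probability $1-o(1)$,
$$\|U_a^\top U_b\|\le\theta:=q^{-3}\qquad\text{for all }a\neq b .$$

By (2), each $T_a$ has $s_{\min}(\Gamma_{T_a})<D^{-2}$ with probability at most $D^{-1/2}$. By Markov's inequality, with probability $1-o(1)$ this happens for at most half of the sets. Discard those sets, and fix the first $2D'$ rows and the bases $U_a$.

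*Second moment.* Each $Y_a=\Gamma_SU_a$ is a standard Gaussian $s\times r$ matrix. Let $\mathcal E_a$ be the event $\|Y_a-M\|_{\max}\le2^{-q}$. Its probability $\pi_0$ does not depend on $a$. The normal density exceeds $1/20$ on $[-2,2]$, so
$$\pi_0\ge(2^{-q}/10)^{sr}\ge e^{-q^3}.$$

For $a\ne b$, the $s$ rows of $(Y_a,Y_b)$ are independent Gaussian vectors in $\mathbb R^{2r}$ whose covariance $\Sigma$ satisfies $\|\Sigma-I\|\le\theta$. At a point $v\in[-2,2]^{2r}$, the ratio of their density to the standard one is
$$\det(\Sigma)^{-1/2}\exp\!\big(\tfrac12v^\top(I-\Sigma^{-1})v\big)\le(1-\theta)^{-r}e^{4r\theta}\le e^{6r\theta}.$$
Hence $\mathbb P(\mathcal E_a\cap\mathcal E_b)\le e^{6rs\theta}\pi_0^2\le e^{6/q}\pi_0^2$. By Chebyshev's inequality, the probability that no $\mathcal E_a$ occurs is at most
$$\frac{2}{N\pi_0}+e^{6/q}-1=o(1).\qquad∎$$

For the rest of the Appendix, set
$$q=\lfloor k^{1/13}\rfloor,\qquad r=\lfloor q^{1/4}\rfloor,\qquad D=\lfloor k/\log k\rfloor,\qquad\eta=2^{-q}.$$
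Let $M$ have as its rows $m_j$, $j\in S$, all vectors in $\{-1,0,1\}^r$ with one, two or three nonzero entries. There are $s\le(2r+1)^3\le q$ of them. Let $S_0\subset S$ index the rows $-e_1,\dots,-e_r$. Note that $L=(2+o(1))D=o(k)$, and that $\eta$ is smaller than every inverse polynomial in $k$.

### A.4 Hardness of Approximate Inversion

A *monotone formula* consists of variables and AND and OR gates with two distinct inputs. A variable may feed many gates, and a gate feeds at most one. Let $\mathrm{opt}(\mathcal F)\ge1$ be the least number of true variables in a satisfying assignment of $\mathcal F$.

**Fact 2** (Dinur and Safra [8]). For each $\gamma\in(0,1)$ there is a polynomial-time map from SAT instances of large length $N$ to pairs $(\mathcal F,t)$, with $\mathcal F$ a monotone formula. Satisfiable instances give $\mathrm{opt}(\mathcal F)\le t$, and unsatisfiable ones give $\mathrm{opt}(\mathcal F)>2^{(\log N)^{1-\gamma}}t$.

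Write $W=W_1$. We first find a code with few active neurons at which a copy of $M$ is available.

**Lemma 6.** Under the hypotheses of Theorem 2, there is $Q=\mathrm{poly}$ such that w.h.p. the following exist: disjoint row sets $A,F$, disjoint subsets $S,T\subset F$ with $S$ indexing the rows of $M$, a code $z_0$, and a matrix $U\in\mathbb R^{k\times r}$, satisfying:

1. $\|z_0\|\le Q$ and $W_Fz_0=0$. Also $w_j^\top z_0\ge1$ on $A$, and $w_j^\top z_0\le-1$ outside $A\cup F$.
2. $W_{A\cup T\cup S_0}$ is square. Both it and $W_F$ have independent rows and $s_{\min}\ge1/Q$.
3. $W_{A\cup T}U=0$, $W_{S_0}U=-I$, and $\|U^\top w_j-m_j\|_1\le8r\eta$ for all $j\in S$.

*Proof.* **Step 1: uniform properties.** Almost surely any $k$ rows are independent, and w.h.p. $\|W\|\le3$. For a suitable $Q_0=\mathrm{poly}$, w.h.p.
$$s_{\min}(W_I)\ge1/Q_0\quad\text{whenever }\ 1\le|I|\le k-D+1\ \text{ or }\ |I|\ge k+D/2.\tag{4}$$
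This follows from (2) and a union bound over $2^{n_1}\le2^{\alpha k}$ sets, since the exponent in (2) is at least $D/2=\Omega(k/\log k)$.

Also, w.h.p. every $z\ne0$ activates at least $L$ rows. Indeed, by Wendel's theorem [22], a given set of $n_1-L$ rows lies in a closed half-space with probability
$$\mathbb P\big(\mathrm{Bin}(n_1-L-1,\tfrac12)\le k-1\big)=e^{-\Omega(k)},$$
and there are only $e^{o(k)}$ such sets.

**Step 2: a code with exactly $k-D$ active rows.** Let $F$ be the first $L$ rows and $E=\ker W_F$. Restricted to $E$, the other rows form a Gaussian $(n_1-L)\times(k-L)$ matrix. Its aspect ratio is bounded away from $\alpha_*$ from below. By Lemma 4, some nonzero vector in $E$ activates at most $(1-\varepsilon)k$ rows.

Consider the cone in $E$ on which the rows inactive at this vector stay nonpositive. It is nonzero and contains no line. Let $z$ be a unit vector on one of its extreme rays. Then $z$ activates at most $(1-\varepsilon)k$ rows, and at least $k-1$ rows vanish at $z$, including $F$. Choose a set $Z\supset F$ of $k-D$ vanishing rows.

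Let $g$ be standard Gaussian in $\ker W_Z$, and put $z'=z+\delta g$ with $\delta=1/(Q_0k^2)$. By (4), each row outside $Z$ has a projection of length at least $1/Q_0$ on $\ker W_Z$. Gaussian anti-concentration and a union bound give a choice of $g$ with $\|g\|\le k$ and
$$|w_j^\top z'|\ge\delta/(2Q_0n_1)\qquad\text{for all }j\notin Z .$$

Only rows with $|w_j^\top z|\le3\delta k$ can become active in passing from $z$ to $z'$. By (4) there are fewer than $k+D$ such rows, and they include $Z$. So the number $a'$ of rows active at $z'$ satisfies
$$L\le a'\le(1-\varepsilon)k+2D\le k-D .$$

The set $Z\setminus F$ has $k-D-L$ rows. Pick $k-D-a'$ of them. By (4) there is $u$ with $\|u\|\le Q_0\sqrt k$ such that $w_j^\top u$ equals $1$ on the picked rows, $-1$ on the rest of $Z\setminus F$, and $0$ on $F$. Let $z_0$ be $u$ plus a sufficiently large polynomial multiple of $z'$. Then part 1 holds, with $|A|=k-D$ and a deterministic polynomial bound on $\|z_0\|$.

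**Step 3: the reserved rows are still random.** Whether a set $A$ admits such a $z_0$ depends only on $W_{F^c}$ and $E$. Choose the lexicographically first admissible set of size $k-D$, and a corresponding $z_0$. If none exists, let $A$ be a fixed set of that size outside $F$. Put $V=\ker W_A$. Both $V$ and $W_FV\subset\mathbb R^L$ have dimension $D$.

For any fixed orthogonal matrix $O$, replacing $W_F$ by $OW_F$ preserves the law of $W$. It also leaves $E$ unchanged, and hence $A$ and $V$. The subspace $W_FV$ is therefore uniformly distributed. So it has the same law as the column space of $\Gamma$ in Lemma 2.

In that lemma, $\Gamma_{T\cup S_0}$ is square and tame by stacking, since w.h.p. $\|\Gamma\|\le k$. Thus w.h.p. the column space of $\Gamma$ has the following two properties, for some $T$ of size $D-r$:

- It contains the columns of a matrix $Y$ with $Y_T=0$ and $\|Y_S-M\|_{\max}\le\eta$.
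- Each of its vectors $y$ satisfies $\|y\|\le\mathrm{poly}\cdot\|y_{T\cup S_0}\|$.

These are properties of the subspace alone, so w.h.p. they hold for $W_FV$.

Since $|A\cup F|\ge k+D/2$, every $v\in V$ satisfies
$$\|v\|\le Q_0\|W_Fv\|\le\mathrm{poly}\cdot\|W_{T\cup S_0}v\|.$$
Together with (4) and stacking on $W_A$, this gives part 2.

Finally, write $Y=W_FU'$ with the columns of $U'$ in $V$. We have $Y_{S_0}=-(I+\Delta)$, where each row of $\Delta$ has $\ell_1$ norm at most $r\eta$. Put $U=U'(I+\Delta)^{-1}$. Since $\|m_j\|_1\le3$, each row of $W_SU-M$ has $\ell_1$ norm at most $(r\eta+3r\eta)/(1-r\eta)\le8r\eta$. This gives part 3. ∎

Parts 2 and 3 imply $\|U\|\le Q$. We may enlarge $Q$, so assume that $Q\ge n^3$ and that $Q$ exceeds the factor $k^C$ in Lemma 5. Put
$$\rho=Q^{-2},\qquad h_0=Q^6\phi_1(z_0).$$

**Lemma 7.** On the event of Lemma 6, for every monotone formula $\mathcal F$ with at most $r$ nodes and at least one gate, there is $h$ with $\|h-h_0\|\le4Q^4$ such that
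$$\min_z\|\phi_1(z)-h\|_\ell=\rho\cdot\mathrm{opt}(\mathcal F)^{1/\ell}\qquad\text{for all }\ell\in[1,2].$$

*Proof.* Add unused variables so that the nodes are $1,\dots,r$, with $r$ the output gate. Put $\xi=1/(4r)$. Give each row $m_j$ of $M$ an offset $\omega_j$, representing the constraint $m_j^\top y\le\omega_j$:

| Row $m_j$ | Condition | Offset $\omega_j$ |
|---|---|---|
| $-e_g$ | $g$ is a variable | $0$ |
| $-e_r$ | | $-1$ |
| $e_g-e_a$ | $g$ is an AND gate with input $a$ | $\xi$ |
| $e_g-e_a-e_{a'}$ | $g$ is an OR gate with inputs $a,a'$ | $\xi$ |
| any other row | | $4$ |

Call the rows of the first kind *variable rows*. Let $z_1$ be the least-norm solution of
$$w_j^\top z_1=1\ \text{ on }T,\qquad w_j^\top z_1=-\omega_j\ \text{ on }S,\qquad w_j^\top z_1=-Q^2\ \text{ on }F\setminus(S\cup T).$$
Then $\|z_1\|\le Q^4$. Put $\bar z=Q^6z_0+z_1$ and define
$$h_j=\begin{cases}w_j^\top\bar z&j\in A\cup T,\\ \rho&j\text{ is a variable row},\\0&\text{otherwise.}\end{cases}$$
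We have $h_j\ge1$ on $A\cup T$, and $\|h-h_0\|\le3\|z_1\|+\rho\sqrt r\le4Q^4$.

*Upper bound.* Take an optimal assignment. Let $y_g\in\{0,1\}$ be the value of node $g$, except that $y_g=-\rho$ for false variables. Put $z=\bar z+Uy$.

The rows in $A\cup T$ output exactly $h_j$. The rows outside $A\cup T\cup S$ are negative, because $\|Uy\|\le Q\sqrt r$. For $j\in S$,
$$w_j^\top z=(U^\top w_j)^\top y-\omega_j .$$
This is nonpositive for the gate rows, since $2\rho+8r\eta\le\xi$. It is zero for the row $-e_r$ and negative for the rows with offset $4$. A variable row outputs $\rho$ if its variable is false and $0$ if it is true. Hence $\phi_1(z)-h$ has exactly $\mathrm{opt}(\mathcal F)$ nonzero entries, each equal to $-\rho$.

*Lower bound.* Take any $z$. We may assume $\|\phi_1(z)-h\|_\infty\le k\rho$, since otherwise the bound is immediate. Then all rows in $A\cup T$ are active, and $\|W_{A\cup T}(z-\bar z)\|_\infty\le k\rho$.

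Put $y=-W_{S_0}(z-\bar z)$ and write $z=\bar z+Uy+v$. We have $W_{S_0}v=0$ and $W_{A\cup T}v=W_{A\cup T}(z-\bar z)$. So part 2 of Lemma 6 gives $\|v\|\le Qk^{3/2}\rho=k^{3/2}/Q$.

Every $j\in S$ has $w_j^\top z\le(k+1)\rho$, and therefore $(U^\top w_j)^\top y\le\omega_j+\xi/4$. The rows $\pm e_g$ give $\|y\|_\infty\le4+\xi/4+8r\eta\|y\|_\infty$, so $\|y\|_\infty\le5$. Consequently
$$m_j^\top y\le\omega_j+\xi/2\qquad\text{for all }j\in S.\tag{5}$$

Declare a variable $g$ true if $y_g\ge0$. We claim that every false node $g$ has $y_g$ at most $3\xi/2$ times the number of gates in its subformula. This holds for variables. It passes to gates by (5), because a false AND gate has a false input and a false OR gate has two.

A false output would thus have $y_r\le3/8$, whereas (5) gives $y_r\ge1-\xi/2$. So the assignment satisfies $\mathcal F$. The row of each true variable has pre-activation $-y_g\le0$ and target $\rho$. Hence at least $\mathrm{opt}(\mathcal F)$ entries of $\phi_1(z)-h$ equal $-\rho$. ∎

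*Proof of Theorem 2.* The vector $h_0$ depends only on $W_1$, so Lemma 5 applies, with $R_0\ge Q^5$. One event of high probability therefore serves all formulas. Given $\mathcal F$, take $h$ from Lemma 7 and put $x=H(h)=Jh$.

Let $(\ell,\nu)=(p,1)$ if $d=1$, and $(\ell,\nu)=(2,n^{1/p-1/2})$ otherwise. We claim that
$$c\,\nu\rho\cdot\mathrm{opt}(\mathcal F)^{1/\ell}\le\mathrm{OPT}_p(x)\le3^d\nu\rho\cdot\mathrm{opt}(\mathcal F)^{1/\ell}.\tag{6}$$
For $d=1$ this is Lemma 7. For $d\ge2$, the upper bound follows by applying parts 1 and 3 of Lemma 5 to the minimizer in Lemma 7. In particular $\mathrm{OPT}_p(x)\le1$, so an optimal $z$ satisfies
$$\|G(z)-H(h_0)\|\le1+4\cdot3^dQ^4<cR_0 .$$
By part 2 of Lemma 5, $\phi_1(z)$ is within $R_0$ of $h_0$. Thus $G(z)-x=J(\phi_1(z)-h)$, and part 3 together with Lemma 7 gives the lower bound.

Apply Fact 2 with $\gamma/2$ and $N=\lfloor k^a\rfloor$, where $a$ is small enough that $\mathcal F$ has at most $r$ nodes. Put $K=2^{(\log k)^{1-\gamma}}$. By (6), the values of $\mathrm{OPT}_p(x)$ in the two cases are separated by a factor of at least
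$$c\,3^{-d}\,2^{(\log N)^{1-\gamma/2}/2}\ge4K .$$

It remains to implement the reduction. The image $x$ is an affine function of the offsets $\omega_j$ and of the indicator of the variable rows. Its coefficients depend only on $G$ and are polynomially bounded, so we hard-wire approximations to them. Choose $b=\lceil10\log_2Q\rceil$. Then $\|x\|_\infty\le2^b$. Rounding $x$ changes each residual by $O(n2^{-b})=o(\rho/K)$, and the inverter's additive error is also $o(\rho/K)$.

The circuit runs the inverter, evaluates the residual using weights truncated to $\mathrm{poly}(k,\sigma)$ bits, and compares it with $2K\cdot3^d\nu\rho\,t^{1/\ell}$. This decides the SAT instance. ∎

### A.5 Hardness of Projection

*Proof of Theorem 3.* If $n_1\le3.2k$, Theorem 2 applies because $\alpha_*\ge3.3$. So assume $n_1>3.2k$, and again write $W=W_1$.

**Step 1: a hard function.** We express cuts by sums of ReLUs, as in [10]. Take a MAX-CUT instance with vertices $1,\dots,r-2$, edge set $\mathcal E$ and target $t\le|\mathcal E|$. Define
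$$f(y)=\sum_{ij\in\mathcal E}|y_i-y_j|-(t-1)|y_{r-1}-y_r|-|\mathcal E|\sum_{i\le r-2}\big(|y_i-y_{r-1}|+|y_i-y_r|-|y_{r-1}-y_r|\big).$$

For $y\in\{0,1\}^r$, we have $f(y)=\mathrm{cut}(y)-t+1$ if $y_{r-1}\neq y_r$, and $f(y)\le0$ otherwise. For real $y$, we have $f(y)=\int f(\mathbf 1_{y>\theta})\,d\theta$. So if there is a cut of size at least $t$, some $y^*\in\{0,1\}^r$ has $f(y^*)\ge1$. If there is none, then $f\le0$ on all of $\mathbb R^r$.

Since $|u|=\mathrm{ReLU}(u)+\mathrm{ReLU}(-u)$, we can write $f(y)=\sum_{j\in S}a_j\mathrm{ReLU}(m_j^\top y)$ with $|a_j|\le\mathrm{poly}$.

**Step 2: a copy of $M$ in the first layer.** Reserve a set $T_0$ of $k-D$ rows, and a disjoint set $F$ of $2(D-r-1)+s$ rows. The restriction of $\sqrt{n_1}\,W_F$ to $\ker W_{T_0}$ is standard Gaussian. Apply Lemma 2 to it, with target $M$ extended by a zero column.

This gives $S,T\subset F$ and an orthonormal basis $(U,z_0)$ of $\ker W_Z$, where $Z=T_0\cup T$ and $U$ has $r$ columns, such that
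$$\|\sqrt{n_1}\,W_SU-M\|_{\max}\le\eta,\qquad\|\sqrt{n_1}\,W_Sz_0\|_\infty\le\eta .\tag{7}$$
By (2) and stacking, $W_Z$ is tame w.h.p.

The rows outside $T_0\cup F$ are independent of $z_0$. Let $A$ consist of those that are active at $z_0$. W.h.p. they all have $w_j^\top z_0\ge n_1^{-2}$, and
$$|A|\ge(n_1-k)/2-o(n_1)\ge k+n_1/50 .$$
Lemma 3 with $\varepsilon=1/100$ gives $\|W_Au\|\ge c\|u\|$ for all $u$. The argument for (3) then applies to the first layer at $z_0$.

Put $\Delta(u)=\phi_1(z_0+u)-\phi_1(z_0)$, and apply Lemma 5 at $h_0=\phi_1(z_0)$. We obtain a radius $R_1=1/\mathrm{poly}$ with two properties:

- If $\|u\|\le R_1$, the rows in $A$ stay active and $G(z_0+u)-G(z_0)=J\Delta(u)$.
- If $\|u\|>R_1$, then $\|G(z_0+u)-G(z_0)\|\ge cR_1$.

**Step 3: a linear functional that computes $f$.** For a parameter $\Lambda$, define $\psi\in\mathbb R^{n_1}$ by $\psi_j=\sqrt{n_1}\,a_j$ on $S$ and $\psi_j=-2\Lambda$ on $Z$. Let $\psi_A$ be the least-norm solution of $W_A^\top\psi_A=\Lambda\sum_{j\in Z}w_j$, and set all other entries to zero. Since $W_Zz_0=0$, for $\|u\|\le R_1$ we get
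$$\psi^\top\Delta(u)=\sum_{j\in S}\psi_j\Delta_j(u)-\Lambda\|W_Zu\|_1 .$$

Write $u=Uy+y_0z_0+v$ with $v\perp\ker W_Z$. By (7), the sum over $S$ differs from $f(y)$ by at most $\mathrm{poly}\cdot(\|v\|+\eta)$. Since $W_Z$ is tame, $\|v\|\le\mathrm{poly}\cdot\|W_Zu\|_1$. So for a large enough $\Lambda=\mathrm{poly}$ and some $\eta'=\mathrm{poly}\cdot\eta$,
$$\psi^\top\Delta(u)\le f(y)+\eta',\qquad\text{and}\qquad\psi^\top\Delta(u)\ge f(y)-\eta'\ \text{ if }v=0.\tag{8}$$

**Step 4: the image.** Let $e$ be the least-norm solution of $J^\top e=\psi$. By part 3 of Lemma 5, it exists and $\|e\|\le\mathrm{poly}$. Fix $\delta=1/\mathrm{poly}$ such that $\delta\le R_1$ and $2\delta\|e\|\le cR_1$ for all instances. Put
$$x=G(z_0)+\delta e .$$
A code with $\|u\|>R_1$ has residual at least $\delta\|e\|$. For $\|u\|\le R_1$,
$$\|x-G(z_0+u)\|^2=\delta^2\|e\|^2-2\delta\,\psi^\top\Delta(u)+\|G(z_0+u)-G(z_0)\|^2 .$$

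If there is no cut of size at least $t$, then (8) gives
$$\mathrm{OPT}_2(x)^2\ge\delta^2\|e\|^2-2\delta\eta' .$$
If there is one, take $u=\tau Uy^*$ with $\tau=\delta/(9^dr)$. Since $G$ is $3^d$-Lipschitz, (8) gives
$$\mathrm{OPT}_2(x)^2\le\delta^2\|e\|^2-2\delta\tau+2\delta\eta'+9^dr\tau^2=\delta^2\|e\|^2-\frac{\delta^2}{9^dr}+2\delta\eta' .$$

Because $\eta'$ is smaller than every inverse polynomial, the two cases are separated by $1/\mathrm{poly}$, both additively and multiplicatively. The image $x$ is an affine function of $(a_j)$, with polynomially bounded coefficients that depend only on $G$. As in the proof of Theorem 2, we hard-wire these coefficients, round $x$ to precision $O(\log k)$, and run the inverter. For a large enough constant $C$, comparing the squared residual of a $(1+k^{-C})$-inverter with $\delta^2\|e\|^2-\delta^2/(2\cdot9^dr)$ decides the instance. This solves MAX-CUT on $r-2=k^{\Omega(1)}$ vertices, and hence SAT on formulas of length $k^{\Omega(1)}$. ∎
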